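\documentclass{amsart}
\usepackage{amssymb}
\title{Convergent Priors for Universal AI with Unbounded Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\section{Abstract}

Under a Solomonoff-like prior, an unbounded computable utility function has no finite expectation (de Blanc, 2009). We show that this can be repaired without bounding the utility and without discarding any computable environment. By lowering the universal semimeasure on an event of arbitrarily small probability, we obtain a limit computable prior under which every computable utility has a finite value for every computable policy. This prior keeps Solomonoff's bound on prediction error, up to a term logarithmic in that bound.

Its values also become correct. In every computable stochastic environment, under every computable policy, and for stakes growing at any computable rate, the error in expected utility is almost surely $o(1+\|u\|_2)$, where $\|u\|_2$ is the true root mean square payoff. In particular the prior eventually rejects the worthless offers of Pascal's mugging.

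We then find the exact computational price. An oracle computes a prior that has both convergence properties and excludes no computable environment if and only if the oracle is high and Chaitin's $\Omega$ is not random relative to it. Finally we consider arbitrary policies, including the agent's own. A second prior gives correct limiting values under all of them for payoffs settled within one cycle, and no prior does so for two cycles.

\section{AI Formalism}

We use the cycles of action and perception of Hutter (2005) and de Blanc (2009), and we allow the environment to be stochastic. Actions $y$ and perceptions $x$ range over $\mathbb N=\{0,1,\dots\}$. A \emph{history} is a string $h=y_1x_1\dots y_nx_n$, of length $|h|=n$. We write $h\sqsubseteq g$ if $h$ is a prefix of $g$, and $h\sqsubset g$ if it is a proper prefix. Fix a computable bijection $h\mapsto\#h$ from histories to $\mathbb N$ in which proper prefixes get smaller numbers. Then $\#h\ge|h|$.

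A \emph{policy} $p$ maps histories to actions. Let $T_p$ be the set of histories in which every action is the one chosen by $p$.

A \emph{semimeasure} is a function $\nu$ from histories to $[0,1]$ such that $\sum_x\nu(hyx)\le\nu(h)$ for all $h$ and $y$. The missing mass is read as the chance that the interaction ends (Martin, Everitt and Hutter, 2016). An \emph{environment} is a semimeasure for which equality always holds and the empty history has value $1$. For $g\sqsupseteq h$ we write $\nu(g\mid h)=\nu(g)/\nu(h)$, and we abbreviate $\nu(hyx\mid h)$ to $\nu(x\mid hy)$. If $S\subseteq T_p$ is a prefix-free set of extensions of $h$, then
\begin{equation}\label{kraft}
\sum_{g\in S}\nu(g)\le\nu(h).
\end{equation}

An environment $\mu$ and a policy $p$ generate random histories $h_0\sqsubset h_1\sqsubset\cdots$, which we call the \emph{run}. The words ``almost surely'' refer to the run. For any semimeasure $\nu$, the ratio $\nu(h_t)/\mu(h_t)$ is a nonnegative supermartingale, so it almost surely has a finite limit.

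We measure prediction error by
\[
H_t(\nu)=\sum_x\Bigl(\sqrt{\nu(x\mid h_ty_{t+1})}-\sqrt{\mu(x\mid h_ty_{t+1})}\Bigr)^2 .
\]
If $\nu\ge w\mu$ with $w>0$, then under every policy
\begin{equation}\label{solomonoff}
\sum_t\mathbb E\,H_t(\nu)\le\ln(1/w).
\end{equation}
This is the Hellinger form of Solomonoff's bound (Solomonoff, 1978; Hutter, 2005). It holds because $H_t$ is at most the relative entropy of the two predictions, and the expected relative entropies telescope.

\section{Assumptions about the Hypothesis Space}

A \emph{prior} is a semimeasure that is positive on every history. It is \emph{dominant} if, for every computable environment $\mu$, it is at least a positive constant times $\mu$. The Solomonoff--Hutter prior $M$ is dominant and lower semicomputable, with $M\ge2^{-K(\mu)-O(1)}\mu$, where $K$ is prefix complexity. Its predictions are \emph{limit computable}, that is, computable from the halting problem.

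De Blanc makes two assumptions about the prior. Every computable deterministic environment has positive probability, and a positive lower bound on that probability can be computed from a program. We drop the second assumption. We keep the first in the following form, which also covers stochastic environments.

\begin{definition}
A prior $P$ is \emph{weakly universal} if, for every computable environment $\mu$ and computable policy $p$, almost surely $\lim_tP(h_t)/\mu(h_t)>0$.
\end{definition}

Thus the total log loss of $P$ almost surely exceeds that of the true environment by a bounded amount.

To round real numbers we will use $\sigma(h)=\prod_{i\le|h|}2^{-x_i-3}$. Since $4^{|h|}\sigma(h)$ is a computable environment, every dominant prior $N$ satisfies
\begin{equation}\label{sigma}
\sigma(h)/N(h)=O(4^{-|h|}).
\end{equation}

\section{Assumptions about the Utility Function}

A \emph{payoff} is a function $u$ from histories to $\mathbb Q$ whose support is prefix-free. The agent receives $u(g)$ if the run passes through a history $g$ in the support, and receives zero otherwise. We assume no bound on $u$ and no deadline. The value of $u$ at $h\in T_p$ is
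\[
V^p_\nu(u\mid h)=\sum_{g\in T_p,\ g\sqsupseteq h}\nu(g\mid h)\,u(g).
\]
Any history lies in $T_p$ after finitely many changes to $p$, so the restriction on $h$ costs nothing.

Computable payoffs cover the computable utility functions $U$ of de Blanc (2009). Such a $U$ comes with computable lower and upper bounds on prefixes, which converge along every perception sequence. If we stop when the bounds first come within $\eta$ of each other and pay the lower one, we get a computable payoff that is uniformly within $\eta$ of $U$.

A finite value may still be absurd. In Pascal's mugging (Yudkowsky, 2007; Bostrom, 2009), the agent is promised a prize so large that it outweighs the agent's disbelief. A mugger can go on raising the prize as evidence accumulates. To model this, we define a \emph{menu} to be a computable assignment, to each history $h$, of a finite list $\mathcal U(h)$ of programs for computable payoffs.

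\begin{definition}
A prior $P$ is \emph{convergent} if it is weakly universal and the following hold for every computable policy $p$.
\begin{itemize}
\item[(F)] For every computable payoff $u$, we have $\sum_{g\in T_p}P(g)|u(g)|<\infty$.
\item[(C)] For every computable environment $\mu$ and every menu $\mathcal U$, almost surely
\[
\max_{u\in\mathcal U(h_t)}\frac{\bigl|V^p_P(u\mid h_t)-V^p_\mu(u\mid h_t)\bigr|}{1+V^p_\mu(u^2\mid h_t)^{1/2}}\longrightarrow0 .
\]
\end{itemize}
The fraction is read as zero when its denominator is infinite.
\end{definition}

By (F), the series for the value converges absolutely after every history. In (C), the denominator involves only the true environment. A prize that will never be delivered adds nothing to it, however large the prize is.

The second moment in (C) cannot be replaced by the first absolute moment. To see this, compare the environment that always emits $0$ with one that emits $1$ in cycle $t$ with probability $2^{-t}$, independently, and $0$ otherwise. Both give the all-zero run positive probability. A prize of $2^t$ for a $1$ in cycle $t$ is worth $0$ in the first and $1$ in the second, so no prior is right about both.

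The next lemma reduces (C) to a statement about outcomes whose probability the prior overestimates. For $C\ge1$, let
\[
D_t(C)=\max_{u\in\mathcal U(h_t)}\ \sum_{\substack{g\in T_p,\ g\sqsupseteq h_t\\ P(g\mid h_t)>C\mu(g\mid h_t)}}P(g\mid h_t)\,|u(g)| .
\]

\begin{lemma}\label{criterion}
Let $P$ be weakly universal. Fix a computable environment, a computable policy and a menu. Suppose that almost surely there is a $C$, which may depend on the run, with $D_t(C)\to0$. Then the limit in \textup{(C)} holds almost surely.
\end{lemma}

\begin{proof}
Let $\rho_t=P(h_t)/\mu(h_t)$, and fix a rational $\eta>0$. Let $Z_n$ be the event that $|\rho_s/\rho_t-1|>\eta$ for some $s\ge t\ge n$. These events decrease to a null set, because $\rho_t$ has a finite positive limit. Let $b_t$ be the probability of $Z_t$ given $h_t$. For $t\ge n$ it is at most the probability of $Z_n$ given $h_t$, which tends to the indicator of $Z_n$ by L\'evy's zero--one law. So $b_t\to0$ almost surely.

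Write $\|u\|_2=V^p_\mu(u^2\mid h_t)^{1/2}$, and split the sum $\sum_g|P(g\mid h_t)-\mu(g\mid h_t)|\,|u(g)|$ into three parts. The terms with $P(g\mid h_t)>C\mu(g\mid h_t)$ contribute at most $D_t(C)$. The terms with $|P(g\mid h_t)/\mu(g\mid h_t)-1|\le\eta$ contribute at most $\eta\|u\|_2$. The remaining histories in the support of $u$ have total conditional $\mu$-probability at most $b_t$, and on them the two probabilities differ by at most $C\mu(g\mid h_t)$. By Cauchy--Schwarz they contribute at most $C\sqrt{b_t}\,\|u\|_2$. Hence the upper limit in (C) is at most $\eta$.
\end{proof}

\section{Results}

Call an increasing function $F:\mathbb N\to\mathbb N$ with $F(n)\ge n$ \emph{fast} if it eventually exceeds every computable function. The halting problem computes a fast function.

A \emph{ceiling} is a partial computable function from histories to nonnegative rationals whose domain lies in $T_p$ for some policy $p$. Equivalently, no two histories in its domain first differ at an action. We get an effective list $\phi_1,\phi_2,\dots$ of all ceilings by running each program until it is about to break this condition. We arrange that $\phi_j$ takes no values before stage $j$.

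Our first construction looks at the places where a given prior first crosses a ceiling. These have finite total weight, so we can penalize all but finitely many of them at little cost. Any run that stays below the ceiling eventually leaves the finitely many exceptions behind.

\begin{theorem}\label{main}
Let $N$ be a dominant prior and let $\varepsilon\in(0,1)$ be rational. There is a convergent prior $P\le N$ with the following properties.
\begin{itemize}
\item[(a)] There is a set $B$ of histories with $\sum_{g\in B}N(g)\le\varepsilon$ such that $P(h)=N(h)$ unless $h$ has a prefix in $B$.
\item[(b)] For every computable environment, computable policy and menu, almost surely $D_t(C)\to0$ for every $C>1$.
\item[(c)] If $\mu$ is an environment and $N\ge w\mu$, then under every policy
\[
\sum_t\mathbb E\,H_t(P)\le\ln(1/w)+\log_2\log_2(2/w)+1 .
\]
\item[(d)] If $N$ is lower semicomputable, for instance if $N=M$, then $P$ is limit computable.
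\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $G_j$ consist of the minimal histories $g$ for which $\phi_j(g)$ is defined and less than $N(g)$. By (\ref{kraft}), $\sum_{g\in G_j}N(g)\le1$. Remove finitely many members of $G_j$ to get a set $B_j$ such that
\[
\sum_{g\in B_j}N(g)\le\varepsilon\,2^{-2^j}\qquad\text{and}\qquad\#g\ge j\ \text{ for all }g\in B_j .
\]
Let $B=\bigcup_jB_j$. Choose an increasing function $R$ with $R(n)\ge n$, such that every history removed from $G_1,\dots,G_n$ has number at most $R(n)$. Let $F$ be fast, and put
\[
\lambda(g)=\frac1{\#g\cdot F(R(F(\#g)))},\qquad P(h)=N(h)\prod_{g\in B,\ g\sqsubseteq h}\lambda(g).
\]
Since $0<\lambda\le1$ on $B$, this is a prior, and $P(g\mid h)\le N(g\mid h)$ whenever $g\sqsupseteq h$. Part (a) is immediate.

\emph{Part (d).} If $N$ is lower semicomputable, the histories with $\phi_j(g)<N(g)$ can be enumerated, so the halting problem decides $G_j$. By (\ref{kraft}), the total weight of $G_j$ is the supremum of the weights of finite prefix-free sets of these histories. It is therefore lower semicomputable, uniformly in $j$. So the halting problem finds the finite sets to be removed, and computes $R$. It decides $B$ because only the indices $j\le\#g$ matter for $g$. We take $F$ to be limit computable as well.

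\emph{Weak universality and part (c).} Suppose $N\ge w\mu$. Under any policy the run meets $B_j$ at most once, and does so with probability at most $2^{-2^j}/w$. The expected number of visits to $B$ is thus at most
\begin{equation}\label{visits}
\sum_{j\ge1}\min\bigl(1,\,2^{-2^j}/w\bigr)\le\log_2\log_2(2/w)+1 .
\end{equation}
So almost surely only finitely many penalties are applied, and $P$ is weakly universal.

If $hyx\notin B$, then $P(x\mid hy)=N(x\mid hy)$. If $hyx\in B$, then $0\le P(x\mid hy)\le N(x\mid hy)$, so the corresponding term of $H_t$ grows by at most $\mu(x\mid hy)$. The expected total of these increases is at most the expected number of visits to $B$. Now (c) follows from (\ref{solomonoff}) and (\ref{visits}).

\emph{Condition (F).} Given computable $u$ and $p$, take the ceiling that is zero on the part of the support of $u$ lying in $T_p$, and undefined elsewhere. Its set $G_j$ is its whole domain. All but finitely many $g$ in this domain lie in $B$ and satisfy $|u(g)|\le F(\#g)$. For those $g$ we have $P(g)|u(g)|\le N(g)$, and (F) follows from (\ref{kraft}).

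\emph{Penalized futures are negligible.} Fix a menu and a computable policy $p$. We claim the following for all sufficiently long $h$. If $u\in\mathcal U(h)$, and $h\sqsubset g'\sqsubseteq g$ with $g'\in B$ and $g\in T_p$, then
\begin{equation}\label{negligible}
P(g\mid h)\,|u(g)|\le N(g\mid h)/|h| .
\end{equation}
The index $j$ of the ceiling just attached to $u$ and $p$ can be computed from a program for $u$. Hence $j\le F(\#h)$ when $h$ is long. The maximum of $|u(g)|$ over all $h\sqsubseteq g$ and $u\in\mathcal U(h)$ is a computable function of $g$. Hence also $|u(g)|\le F(\#g)$ when $h$ is long.

We may assume $u(g)\ne0$, so that $g\in G_j$. If $g\in B$, the factor $\lambda(g)$ gives (\ref{negligible}). Otherwise $g$ was removed from $G_j$, so $\#g\le R(F(\#h))\le R(F(\#g'))$. Then $|u(g)|\le F(R(F(\#g')))$, and the factor $\lambda(g')$ gives (\ref{negligible}).

\emph{Part (b).} Almost surely $N(h_t)/\mu(h_t)$ tends to some $r\in(0,\infty)$. Fix such a run and a number $C>1$. Choose a rational $q$ with $r<q<Cr$, and an $n$ such that $N(h_t)\le q\mu(h_t)$ for all $t\ge n$. There is a ceiling $\phi_j$ with domain $\{g\in T_p:|g|\ge n\}$ such that
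\[
q\mu(g)\le\phi_j(g)\le q\mu(g)+\sigma(g).
\]
The run never meets $G_j$. Take $t\ge n$ larger than the length of every history removed from $G_j$, and consider $g\in T_p$ extending $h_t$.

If $N(g)\le\phi_j(g)$, then by (\ref{sigma}) we have $N(g)\le(q+o(1))\mu(g)$ as $t\to\infty$, uniformly in $g$. For large $t$ this gives
\[
P(g\mid h_t)\le N(g\mid h_t)\le(q/r+o(1))\,\mu(g\mid h_t)\le C\mu(g\mid h_t),
\]
so $g$ does not contribute to $D_t(C)$.

If $N(g)>\phi_j(g)$, then $g$ has a prefix in $G_j$. This prefix is not on the run, so it is longer than $h_t$, and therefore it lies in $B$. Thus (\ref{negligible}) applies to $g$.

Summing with (\ref{kraft}) gives $D_t(C)\le1/t$ for large $t$. This proves (b), and Lemma \ref{criterion} gives (C).
\end{proof}

The prior of Theorem \ref{main} is a semimeasure, as $M$ is. We can also obtain a probability measure in de Blanc's original setting, where an environment is a function $Q$ from action strings to perceptions. We make no computability claim for this version.

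\begin{corollary}\label{measure}
There is a probability measure on the functions $Q$ that gives positive probability to each computable function and induces a convergent prior on histories. Under it, every computable utility function has a finite expectation for every computable policy after every history.
\end{corollary}

\begin{proof}
List the computable environments as $\mu_1,\mu_2,\dots$. Each $\mu_i$ defines a random function $Q$, obtained by drawing the reply to each pair $(h,y)$ with $\mu_i(h)>0$ independently from $\mu_i(\cdot\mid hy)$. Let $\xi$ be the mixture of these laws with weights $2^{-i}$. It has an atom at every computable function. The $\xi$-probability that $Q$ agrees with $h$ is $N(h)=\sum_i2^{-i}\mu_i(h)$.

Apply the construction of Theorem \ref{main} to $N$. Let $f(Q)$ be the product of $\lambda(g)$ over all $g\in B$ with which $Q$ agrees. By (a) and the Borel--Cantelli lemma, $f>0$ $\xi$-almost everywhere. Put $z=\int f\,d\xi$. The probability measure $f\xi/z$ has the same null sets as $\xi$. So it has the required atoms, and the prior $P^*$ that it induces is weakly universal.

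We have $P^*\le P/z$, which gives (F). Also $P(h_t)/P^*(h_t)$ is almost surely bounded. So there is a $C'$, depending on the run, with $P^*(g\mid h_t)\le C'P(g\mid h_t)$ for all $t$ and $g\sqsupseteq h_t$. Hence $D_t(2C')$ for $P^*$ is at most $C'$ times $D_t(2)$ for $P$, and Lemma \ref{criterion} applies.
\end{proof}

We now ask how hard a convergent prior must be to compute. Let $\Omega$ be Chaitin's halting probability, and let ``random'' mean Martin-L\"of random. An oracle $A$ is \emph{high} if $A'\ge_T\emptyset''$. We use four standard facts, all of which can be found in Downey and Hirschfeldt (2010).
\begin{itemize}
\item $A$ is high if and only if it computes a fast function (Martin, 1966).
\item If a real lies in infinitely many of a sequence of uniformly $A$-enumerable open sets whose measures have a finite sum, then it is not $A$-random (Solovay's test).
\item If $\Omega$ is not $A$-random, then no lower semicomputable real is $A$-random. This follows from the Solovay completeness of $\Omega$.
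\item If $\Omega$ is $A$-random, then it is $(A\oplus Z)$-random for almost every sequence $Z$ of fair coin flips (van Lambalgen's theorem).
\end{itemize}

\begin{theorem}\label{oracle}
An oracle $A$ computes a convergent prior if and only if $A$ is high and $\Omega$ is not $A$-random.
\end{theorem}

\begin{proof}[Proof of necessity]
Let $P$ be convergent and $A$-computable. We use the constant policy $0$ and omit actions from the notation.

Take the environment that always emits $0$. For a computable function $f$, offer at time $t$ the prize $f(t)$ if the next perception is $1$. Condition (C) gives
\begin{equation}\label{tiny}
f(t)\,P(1\mid0^t)\to0 .
\end{equation}
So $1/P(1\mid0^t)$ eventually exceeds every computable function, and $A$ is high.

Next let $0=\Omega_0<\Omega_1<\cdots$ be a computable sequence of rationals tending to $\Omega$, and put $d_s=\Omega_s-\Omega_{s-1}$. Label the cycles computably and bijectively by pairs $(k,s)$ of positive integers. Let $\mu$ emit $1$ in cycle $(k,s)$ with probability $d_s$, and $0$ otherwise, independently. For a given run, let $L_k$ be the set of $s$ for which the probability that $P$ gives to a $1$, just before cycle $(k,s)$, is less than $d_s/2$.

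Almost surely every $L_k$ is cofinite. To see this, condition $\mu$ on emitting $0$ in all cycles $(k,s)$ with $s\ge n$. This is an event of positive probability, and the result is a computable environment. Offer $1/d_s$ for a $1$ in cycle $(k,s)$. Condition (C) shows that $L_k$ is almost surely cofinite in the conditioned environment. Since $\sum_sd_s<\infty$, the union over $n$ of the conditioning events has $\mu$-probability one.

On the other hand, each $1$ emitted in a cycle $(k,s)$ with $s\in L_k$ at least halves $P(h_t)/\mu(h_t)$. This ratio has a finite positive limit, so such emissions occur only finitely often. Whether $s\in L_k$ is settled before cycle $(k,s)$. L\'evy's conditional Borel--Cantelli lemma therefore gives, almost surely,
\begin{equation}\label{summable}
\sum_k\sum_{s\in L_k}d_s<\infty .
\end{equation}

Let $O_k$ be the union of the intervals $\bigl(\Omega_a,\ \Omega_a+2(\Omega_b-\Omega_a)\bigr)$ over all $a<b$ with $\{a+1,\dots,b\}\subseteq L_k$. Grouping these intervals by the maximal blocks of consecutive members of $L_k$, we see that $O_k$ has measure at most $2\sum_{s\in L_k}d_s$. It contains $\Omega$ because $L_k$ is cofinite. The sets $O_k$ can be enumerated uniformly from $A$ and the run. By (\ref{summable}), almost surely $\Omega$ is not random relative to $A$ together with the run. The run can be generated computably from fair coin flips, so by van Lambalgen's theorem $\Omega$ is not $A$-random.
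\end{proof}

\begin{proof}[Proof of sufficiency]
Let $F$ be fast and $A$-computable. We follow the plan of Theorem \ref{main}, but $A$ may be unable to compute either $M$ or the weight of a set $G_j$. We use $F$ to get around the first difficulty, and a randomness test to get around the second.

\emph{A dominant prior.} For each program, enumerate its values on histories. Accept a rational value only after the values at all proper prefixes have been accepted, and only if the accepted values, extended by zero, still form a semimeasure. List the resulting semimeasures as $\nu_1,\nu_2,\dots$, with each enumeration repeated infinitely often. For a computable environment $\mu$, any computable rational function $\nu$ with $\mu+\sigma\le3\nu\le\mu+2\sigma$ is a semimeasure, and so it occurs in the list.

Let $W=\sum_i2^{-i}\nu_i$. Let $W_s$ be the same sum restricted to $i\le s$ and to values accepted by stage $s$. The $W_s$ are computable, finitely supported semimeasures that increase to $W$, and $W_0=0$.

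Put $\nu_i'(h)=\nu_i(h)$ if the value at every prefix $g$ of $h$ is accepted by stage $F(\#g)+i$, and put $\nu_i'(h)=0$ otherwise. If a program has its values accepted at all histories, then $\nu_i'=\nu_i$ for a late enough copy $i$ of it. So $N=\sum_i2^{-i}\nu_i'$ is a dominant, $A$-computable prior with $N\le W$. Using $A$, find for each history $g$ a stage $s(g)\ge F(\#g)$ with $W_{s(g)}(g)>N(g)/2$.

\emph{Stages of small weight.} Let $G_{j,s}$ be the finite set of all $g$ for which $\phi_j(g)$ is defined by stage $s$ and is less than $W_s(g)$. Let $m_j(s)$ be the sum of $W_s$ over the minimal members of $G_{j,s}$. By (\ref{kraft}), this is the largest $W_s$-weight of a prefix-free subset of $G_{j,s}$. So it is nondecreasing in $s$ and at most $1$.

The computable rationals $\alpha_s=\sum_j2^{-j}m_j(s)$ are nondecreasing, so their limit $\alpha$ is not $A$-random. Take uniformly $A$-enumerable open sets $O_k\ni\alpha$ of measure at most $2^{-k}$. Let $L_j$ consist of the stages $s\ge1$ such that $[\alpha_{s-1},\alpha_s]$ lies inside an interval enumerated into $O_{2j}$ by stage $s$. The sets $L_j$ are cofinite and uniformly $A$-decidable, and
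\begin{equation}\label{stages}
\sum_{s\in L_j}\bigl(m_j(s)-m_j(s-1)\bigr)\le2^j\,2^{-2j}=2^{-j}.
\end{equation}

\emph{The penalized histories.} Let $a_j(g)$ be the last stage $a\le s(g)$ outside $L_j$. Say that $j$ \emph{flags} $g$ if $\#g\ge j$, $g\in G_{j,s(g)}$, and $g$ is incomparable with every member of $G_{j,a_j(g)}$. Let $B_j$ consist of the minimal histories flagged by $j$. Then $B=\bigcup_jB_j$ is $A$-decidable. We need two properties of these sets.

First, $\sum_{g\in B_j}N(g)\le2^{1-j}$. Indeed, take finitely many members of $B_j$ with the same value $a$ of $a_j$, and let $b$ be the largest of their stages $s(g)$. Together with the minimal members of $G_{j,a}$, they form a prefix-free subset of $G_{j,b}$. So their $W_b$-weight is at most $m_j(b)-m_j(a)$, and their $N$-weight is at most twice that. The stages $a+1,\dots,b$ lie in $L_j$, and different values of $a$ give disjoint blocks of stages. The bound follows from (\ref{stages}).

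Second, suppose that $\phi_j$ has a decidable domain. Let $a$ be the last stage outside $L_j$, and put $E_j=G_{j,a}$. Then:
\begin{itemize}
\item[($*$)] All but finitely many $g$ in the domain with $N(g)>2\phi_j(g)$ either extend a member of the finite set $E_j$ or are flagged by $j$.
\end{itemize}
Indeed, the stage at which $\phi_j(g)$ becomes defined has a computable bound, so it is at most $s(g)$ with finitely many exceptions. In that case $N(g)>2\phi_j(g)$ implies $g\in G_{j,s(g)}$. With finitely many further exceptions, $\#g\ge j$, $a_j(g)=a$, and $g$ is not a prefix of a member of $E_j$.

We no longer have the bound $R$, so we add a second set of penalties. Let $S_1,S_2,\dots$ be an effective list of the enumerable prefix-free sets of histories. Put $g$ in $B'$ if it has a prefix $g'\in B$, and $g$ enters some $S_e$ with $e\le F(\#g')$ by stage $F(\#g)$. Define the $A$-computable prior
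\[
P(h)=N(h)\prod_{g\in B\cup B',\ g\sqsubseteq h}\frac1{\#g\cdot F(\#g)} .
\]

\emph{Verification.} Since $N$ is dominant and $B$ has finite $N$-weight, the run in any computable environment almost surely meets $B$ finitely often. Each visit $g'$ accounts for at most $F(\#g')$ visits to $B'$. So $P$ is weakly universal.

For (F), take the zero ceiling on the part of the support of $u$ lying in $T_p$. Its domain is prefix-free, so by ($*$) all but finitely many members of the domain lie in $B$. Then (F) follows as in Theorem \ref{main}.

Next we check (\ref{negligible}) for this $P$. The support of $u\in\mathcal U(h)$ is some $S_e$, with $e$ computable from a program for $u$. The stage at which $g$ enters this set, and the size of $u(g)$, have bounds computable from $g$, uniformly over $h\sqsubseteq g$ and $u\in\mathcal U(h)$. Suppose that $h$ is long, $h\sqsubset g'\sqsubseteq g$, $g'\in B$ and $u(g)\ne0$. Then $e\le F(\#g')$, so $g\in B'$, and also $|u(g)|\le F(\#g)$. This gives (\ref{negligible}).

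Finally, let $\mu$ and $p$ be computable, with $N\ge w\mu$. Almost surely some integer $q$ bounds $W(h_t)/\mu(h_t)$ for all $t$. Take a ceiling $\phi_j$ with domain $T_p$ and $q\mu\le\phi_j\le q\mu+\sigma$. The run meets none of the sets $G_{j,s}$. Let $t$ be large, and let $g\in T_p$ extend $h_t$.

If $N(g)\le2\phi_j(g)$, then $N(g)\le4q\mu(g)$ by (\ref{sigma}), so $P(g\mid h_t)\le(4q/w)\mu(g\mid h_t)$.

Suppose instead that $N(g)>2\phi_j(g)$. The members of $E_j$ are shorter than $h_t$ and are not on the run, so $g$ extends none of them. By ($*$), $g$ is flagged, and so it has a prefix in $B_j$. That prefix is not on the run, so it is longer than $h_t$, and (\ref{negligible}) applies.

Hence $D_t(4q/w)\le1/t$ for large $t$, and Lemma \ref{criterion} gives (C).
\end{proof}

\begin{corollary}\label{nomixture}
No dominant prior is convergent, and no lower semicomputable prior is convergent.
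\end{corollary}

\begin{proof}
In either case $P(0^t1)$ has a positive computable lower bound. For a dominant prior, compare with the fair coin. Since $P(1\mid0^t)\ge P(0^t1)$, this contradicts (\ref{tiny}).
\end{proof}

So no choice of positive weights in a mixture of all computable environments will do, however quickly the weights decrease.

So far the policy has been computable. An agent that maximizes expected utility will generally have an uncomputable policy, and we would like to cover it too. The next two theorems show that (C) can be had for all policies at a horizon of one cycle, but not at a horizon of two.

\begin{theorem}\label{onecycle}
Let $\varepsilon\in(0,1)$ be rational, and let $F$ be fast and limit computable. There is a limit computable prior $P$ such that $\sum_x|P(x\mid hy)-M(x\mid hy)|\le\varepsilon$ for all $h$ and $y$, and such that the following hold for every computable environment $\mu$ and \emph{every} policy.
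\begin{itemize}
\item[(a)] Suppose that the payoffs in $\mathcal U(h)$ are supported on histories $hyx$. Then their values under $P$ are finite. Almost surely the limit in \textup{(C)} holds, and $D_t(C)\to0$ for every $C>1$.
\item[(b)] Let $K=K(\mu)$ and $0<\delta<1$. With probability at least $1-\delta$, in all but $O(K^22^K/(\varepsilon\delta^2))$ cycles the current history $h$ and action $y$ satisfy
\[
P(x\mid hy)\le4\mu(x\mid hy)+1/F(\#(hyx))\quad\text{for all }x .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $c_1,c_2,\dots$ be an effective list of the upper semicomputable functions from histories to $[0,1]$. Define the excess
\[
e_j(hy)=\sum_x\max\bigl(0,\ M(x\mid hy)-c_j(hyx)\bigr).
\]
Let $s_j(h)$ be the sum of these excesses over the cycles of $h$, and put $\theta_j(h)=\varepsilon2^{-K(j)-1}/(1+s_j(h))$. All these reals are uniformly limit computable. Use the halting problem to declare each $j$ \emph{active} or inactive at $hy$, in such a way that $j$ is active if $e_j\le\theta_j/2$ and inactive if $e_j>\theta_j$. Use it also to find a finite set of perceptions outside which $M(\cdot\mid hy)$ has mass at most $\varepsilon2^{-|h|-1}$.

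For $x$ in this finite set, let $r(x)$ be the infimum of $M(x\mid hy)$ and of the numbers $c_j(hyx)$ with $j$ active. For other $x$, let $r(x)=0$. Give the empty history weight $1$, and put
\[
P(x\mid hy)=\max\bigl(r(x),\ M(x\mid hy)/F(\#(hyx))\bigr).
\]
The indices $j>J$ affect $r$ by at most $\sum_{j>J}2^{-K(j)}$, so $P$ is limit computable. One-cycle values are finite because $r$ has finite support and $F$ is fast.

The mass removed from $M(\cdot\mid hy)$ is at most $\varepsilon2^{-|h|-1}+\sum_j\min(e_j,\theta_j)$, which is at most $\varepsilon$. It also tends to zero along every run. Indeed, if $s_j$ stays bounded then $e_j\to0$, and otherwise $\theta_j\to0$, so dominated convergence applies. Together with (\ref{solomonoff}), this shows that almost surely
\[
\Delta_t=\sum_x\bigl|P(x\mid h_ty_{t+1})-\mu(x\mid h_ty_{t+1})\bigr|\to0 .
\]

For rational $C>1$, choose $j$ with $c_j(hyx)=\min(1,C\mu(x\mid hy))$, read as $1$ when $\mu(h)=0$. If $a>Cb\ge0$, then $\sqrt a-\sqrt b\ge(1-C^{-1/2})\sqrt a$. Hence
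\[
e_j(h_ty_{t+1})\le(1-C^{-1/2})^{-2}H_t(M).
\]
By (\ref{solomonoff}), the total excess $s$ along the run is almost surely finite. Each cycle in which $j$ is inactive adds more than $\theta_j/2$ to it. So the number of such cycles is at most
\begin{equation}\label{inactive}
s(1+s)\,2^{K(j)+2}/\varepsilon .
\end{equation}
In every other cycle, $P(x\mid hy)\le\max\bigl(C\mu(x\mid hy),\,M(x\mid hy)/F(\#(hyx))\bigr)$. Since $F$ is fast, this gives $D_t(C)\le1/t$ for large $t$. By Cauchy--Schwarz, the outcomes not counted in $D_t(C)$ contribute at most $\sqrt{C\Delta_t}\,\|u\|_2$ to the error in value. This proves (a).

For (b), take $C=4$. Then $K(j)\le K+O(1)$ and $\mathbb E\,s=O(K)$. Apply Markov's inequality to $s$ in (\ref{inactive}).
\end{proof}

\begin{theorem}\label{twocycles}
No prior, computable or not, satisfies \textup{(C)} for every policy. This remains true if all payoffs are settled within two cycles.
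\end{theorem}

\begin{proof}
Group the cycles into rounds of two. In the first cycle of round $t$, the environment emits a uniform number $r\in\{1,\dots,2^t\}$, and all our policies take action $0$. In the second cycle the agent either \emph{passes}, by taking action $0$, or \emph{asks} $n$, by taking an action $n\ge1$. The environment $\mu_0$ replies $0$ to a pass and $1$ to every question. For $n\ge1$, the environment $\mu_n$ is the same except that it replies $0$ to question $n$.

At the start of round $t$, the menu offers a prize of $1$ and a prize of $2^t$. Each is paid if $1\le r\le2^t$ and the reply is $1$. Suppose that $P$ satisfies (C) for every policy. For a history $h$ at the start of round $t$, and $1\le r\le2^t$, put $a_n(h,r)=P(h\,0\,r\,n\,1\mid h)$.

Fix a history at the start of a round that is possible under $\mu_0$ and in which $n$ has not been asked. We claim that if the agent passes from then on, $\sum_ra_n(h,r)\to0$ almost surely.

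Let $r^*(h)$ maximize $a_n(h,r)$. Let $p_T$ take the actions of the fixed history and then pass, except that in rounds $t\ge T$ it asks $n$ when $r=r^*(h)$. Under $\mu_n$ and $p_T$, no further prize is ever paid. Under $P$, the larger prize is worth at least $2^ta_n(h,r^*(h))\ge\sum_ra_n(h,r)$. So this sum tends to zero by (C). For the agent that always passes, $r=r^*(h)$ holds only finitely often, by the Borel--Cantelli lemma. If we use the same draws, its run therefore almost surely coincides with the run of $p_T$ in $\mu_n$ for some $T$. This proves the claim.

Now take the following policy in $\mu_0$. For $n=1,2,\dots$ in turn, pass until a round starts with $\sum_ra_n(h,r)<1/2$, and ask $n$ in that round whatever $r$ is. By the claim, every wait almost surely ends. In each round with a question, the smaller prize is certain to be paid, but $P$ values it below $1/2$. This contradicts (C).
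\end{proof}

We can now state what the two positive theorems say about Pascal's mugging.

\begin{corollary}\label{mugging}
Fix a computable environment, a menu of nonnegative payoffs, and $\eta>0$. Take either the prior of Theorem \ref{main} with a computable policy, or the prior of Theorem \ref{onecycle} with any policy and one-cycle payoffs. Almost surely, from some time on, every offer on the menu that the prior values at $1$ or more has true value at least $1-\eta$.
\end{corollary}

\begin{proof}
We have $V^p_P(u\mid h_t)\le C\,V^p_\mu(u\mid h_t)+D_t(C)$, and $D_t(C)\to0$ for every $C>1$.
\end{proof}

No moment condition is needed here, and the mugger may choose from the menu by any means at all.

\section{Discussion}

De Blanc (2007, 2009) proved that expected utility diverges. His later paper suggests four ways out: changing the domain of the utility function, making it uncomputable, shrinking the hypothesis space, or bounding the utility. Theorem \ref{main} and Corollary \ref{measure} show that, for computable utilities and policies, none of these is necessary. It is enough to give up the computable lower bounds on probabilities. One prior then serves for all such utilities, and if we allow a semimeasure it is no harder to compute than Solomonoff's predictions.

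Bounding the utility makes values finite, but it does not by itself stop a mugger. In the all-zero environment, an agent with a dominant prior will, for all large $t$, pay $8^{-t}$ for a prize of $2^{-t}$ that depends on the next perception being $1$. Its total utility is bounded, yet it buys worthless tickets forever. After rescaling, condition (C) rules this out too.

Other work changes the notion of value while keeping the probabilities. Wyeth and Hutter (2025) extend AIXI to general utility functions on finite and infinite histories, and Ord (2025) gives hyperreal values to divergent expectations. Blackwell and Dubins (1962) proved that a prior merges with any measure that is absolutely continuous with respect to it. This gives (C) for uniformly bounded payoffs, and the first half of the proof of Lemma \ref{criterion} is their argument. Corollary \ref{nomixture} shows that even dominance does not give (C) in general. We know of no earlier prior that satisfies it.

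Several of our ingredients are borrowed. Lowering the probability of high-stakes outcomes is the idea behind Hanson's leverage penalty (see Yudkowsky, 2013). It is a standard fact that countably many finite random variables become integrable under a suitable equivalent measure, and (F) alone is an effective version of that fact. Collecting tails of countably many convergent series is a familiar diagonal argument. Taking a minimum over plausible models, as in Theorem \ref{onecycle}, was used by Cohen, Hutter and Nanda (2022) in imitation learning. The oracles relative to which $\Omega$ stays random are those called low for $\Omega$ (Nies, Stephan and Terwijn, 2005).

Some limits should be kept in mind. Theorem \ref{main} gives no rate for (C). Our convergence results concern the policy actually followed, so they do not correct beliefs about actions that are never tried. Infinite discounted sums of unbounded rewards are not computable utilities, and they can be infinite even in a single computable environment. Finally, Theorem \ref{twocycles} uses policies designed to defeat the prior. It leaves open how far convergence at long horizons can be extended to optimal policies in particular.

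\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33.
\item Bostrom, N. (2009). Pascal's mugging. \emph{Analysis} 69.
\item Cohen, M. K., Hutter, M. and Nanda, N. (2022). Fully general online imitation learning. \emph{J. Mach. Learn. Res.} 23.
\item de Blanc, P. (2007). Convergence of expected utilities with algorithmic probability distributions. arXiv:0712.4318.
\item de Blanc, P. (2009). Convergence of expected utility for universal AI. arXiv:0907.5598.
\item Downey, R. and Hirschfeldt, D. (2010). \emph{Algorithmic Randomness and Complexity}. Springer.
\item Hutter, M. (2005). \emph{Universal Artificial Intelligence}. Springer.
\item Martin, D. A. (1966). Classes of recursively enumerable sets and degrees of unsolvability. \emph{Z. Math. Logik Grundlagen Math.} 12.
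\item Martin, J., Everitt, T. and Hutter, M. (2016). Death and suicide in universal artificial intelligence. arXiv:1606.00652.
\item Nies, A., Stephan, F. and Terwijn, S. (2005). Randomness, relativization and Turing degrees. \emph{J. Symbolic Logic} 70.
\item Ord, T. (2025). Evaluating the infinite. arXiv:2509.19389.
\item Solomonoff, R. (1978). Complexity-based induction systems: comparisons and convergence theorems. \emph{IEEE Trans. Inform. Theory} 24.
\item Wyeth, C. and Hutter, M. (2025). Value under ignorance in universal artificial intelligence. arXiv:2512.17086.
\item Yudkowsky, E. (2007). Pascal's mugging: tiny probabilities of vast utilities. \emph{Overcoming Bias}.
\item Yudkowsky, E. (2013). Pascal's muggle: infinitesimal priors and strong evidence. \emph{LessWrong}.
\end{list}
}

\end{document}
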